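# Metropolis Diffusion Models Cancel Their Own Boundary Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis diffusion models enforce constraints by discarding every step that leaves the feasible set. They are justified by their convergence to the reflected Brownian motion as the step size $\gamma$ tends to zero. Since a fraction of order $\sqrt\gamma$ of the steps is discarded, one might expect a bias of that order in the generated distribution. In this paper, we show that the biases of the noising and denoising chains cancel. On every bounded convex domain, and for every Lipschitz data density bounded away from zero, the discretisation error of the model is $O(\gamma)$ in Wasserstein distance. This order is optimal over that class. The cancellation requires the score to be learned from the same chain that is used for sampling. For training and sampling steps $\gamma'$ and $\gamma$, the leading error is an explicit boundary integral multiplied by $\sqrt{\gamma'}-\sqrt\gamma$. In particular, on a polytope of dimension at least two, the exact score of the reflected Brownian motion gives order exactly $1/2$ for every non-uniform density in the class.

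## 1 Introduction

Denoising diffusion models generate samples by learning to reverse a noising process (Sohl-Dickstein et al., 2015; Song et al., 2021). When the data satisfy hard constraints, a natural noising process is the reflected Brownian motion (RBM) in the feasible set (Fishman et al., 2023a; Lou and Ermon, 2023). Simulating reflections, however, requires boundary intersections and normal vectors, which are often expensive to compute.

Fishman et al. (2023b) avoid this cost with a Metropolis chain, which proposes a Gaussian step and stays in place if the proposal is infeasible. They prove that it converges to the RBM on smooth convex domains. In their experiments it attains better likelihoods than a scheme that computes the reflections, although it treats the boundary more crudely.

The RBM itself never appears in their algorithm. The score is learned from one Metropolis chain and then used in another. We therefore ask: *is the accuracy of the model limited by how well its two chains approximate reflected diffusions?*

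Here, we show that it is not. Near the boundary, rejections slow down noising and denoising by the same factor, and the two effects cancel. Our main contribution is a first-order error bound that needs no smoothness of the boundary, and so covers the hypercubes and simplices used in practice. We also compute the error when the two chains are not matched. Using the exact score of the RBM, or sampling with half the training step, introduces a bias of order $\sqrt\gamma$ that the matched model does not have.

## 2 Background

**Constrained domains.** Throughout, $\mathcal M\subset\mathbb R^d$ is non-empty, bounded, open and convex. We write $\sigma$ for the surface measure on $\partial\mathcal M$ and $p_\infty=1/|\mathcal M|$ for the uniform density. The data density $p_0$ is Lipschitz, with $\inf_{\mathcal M}p_0>0$. Errors are measured in the distance $W_1(\mu,\nu)=\sup\{\int f\,d(\mu-\nu):\operatorname{Lip}f\le1\}$.

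**Reflected Brownian motion.** Let $\Delta$ be the Neumann Laplacian on $\mathcal M$ and $P_t=e^{t\Delta/2}$. The RBM started from $p_0$ has density $\bar p_t=P_tp_0$ at time $t$. Its time reversal is a reflected diffusion with drift $\nabla\log\bar p_t$.

**Score matching.** Let $X$ have a positive Lipschitz density $p$, and let $s$ be a Lipschitz vector field vanishing on $\partial\mathcal M$. Integration by parts gives (Hyvärinen, 2005)
$$\mathbb E\big[\tfrac12|s|^2+\operatorname{div}s\big](X)=\tfrac12\mathbb E|s-\nabla\log p|^2(X)-\tfrac12\mathbb E|\nabla\log p|^2(X).$$
Fishman et al. (2023b) minimise the left-hand side over simulated trajectories. The target of training is thus the score of the simulated chain.

## 3 The discretisation error of Metropolis diffusion models

In Section 3.1, we define the model and state the first-order bound. In Section 3.2, we let the training and sampling steps differ. Table 1 summarises the results.

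| Score used by the sampler with step $\gamma$ | Discretisation error in $W_1$ |
|---|---|
| Metropolis chain with step $\gamma$ | $O(\gamma)$ |
| Metropolis chain with step $\theta\gamma$, $\theta\ne1$ | $\asymp\sqrt\gamma$ |
| Reflected Brownian motion | $\asymp\sqrt\gamma$ |

*Table 1: Rates for non-uniform data on a polytope of dimension $d\ge2$.*

### 3.1 Matched step sizes

Let $\gamma\in(0,1]$, $t_k=k\gamma$ and $T=N\gamma$ with $N\geq 1$. Let $(Z_k)$ be independent standard Gaussian vectors.

**Definition 1.** The *noising chain* starts from $X_0\sim p_0$. We set $X_{k+1}=X_k+\sqrt\gamma Z_k$ if this point lies in $\mathcal M$, and $X_{k+1}=X_k$ otherwise. We denote the density of $X_k$ by $p^\gamma_{t_k}$ and define $p_t^\gamma$ for all $t\ge0$ by linear interpolation. We also set $p^0_t=\bar p_t$.

**Definition 2.** Given measurable vector fields $s_1,\dots,s_N$, the *denoising chain* starts from $Y_N\sim p_\infty$. We set $Y_{k-1}=Y_k+\gamma s_k(Y_k)+\sqrt\gamma Z_k$ if this point lies in $\mathcal M$, and $Y_{k-1}=Y_k$ otherwise. The fields are *$S$-admissible* if $\max_k\|s_k\|_\infty\le S$ and $\gamma\sum_k\|s_k\|_\infty^2\le S^2$.

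Lemma 13 shows that $\|\nabla\log p_t^{\gamma'}\|_\infty$ decays exponentially in $t$, uniformly in $\gamma'\in[0,1]$. All these scores are therefore $S_0$-admissible, with $S_0$ independent of $\gamma$ and $N$. A learned score can be made admissible by clipping, without increasing its error.

**Theorem 3.** *There exist $\lambda>0$, depending only on $\mathcal M$, and $C$, depending only on $\mathcal M$, $\inf p_0$, $\operatorname{Lip}p_0$ and $S$, such that for all $\gamma\in(0,1]$, all $N\ge1$ and all $S$-admissible fields,*
$$W_1(\operatorname{Law}(Y_0),p_0)\le C\big(\gamma+e^{-\lambda T}+\varepsilon\big),\qquad \varepsilon=\gamma\sum_{k=1}^N\mathbb E\big|s_k-\nabla\log p^\gamma_{t_k}\big|(X_k).$$

By the Cauchy–Schwarz inequality, $\varepsilon^2$ is at most $2T$ times the time-integrated excess score matching loss.

We outline the mechanism here and give the proof in Appendix D. Let $a(y)=\mathbb P(y+\sqrt\gamma Z\in\mathcal M)$ be the acceptance probability. It differs from $1$ in a boundary layer of width $\sqrt\gamma$. Up to weak errors of order $\gamma$, the densities $p$ and $\nu$ of the two chains evolve, each in its own direction of time, according to
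$$\dot p=\tfrac12\operatorname{div}(a\nabla p),\qquad \dot\nu=\tfrac12\operatorname{div}(a\nabla\nu)-\operatorname{div}(a\nu s).$$
Neither is the equation of the corresponding reflected diffusion. However, the same weight $a$ multiplies every term, so for $s=\nabla\log p$ the second equation reverses the first.

The difficulty is to justify this without Taylor expansions, which are unavailable near corners. We use a second-order estimate for the Gaussian kernel conditioned on $\mathcal M$ instead (Proposition 9). The resulting order cannot be improved over our class of data.

**Proposition 4.** *There exist $c,C>0$ with the following property. For every small enough $\gamma$, there is a density $p_0\ge p_\infty/2$ with $\operatorname{Lip}p_0\le C$ such that the choice $s_k=\nabla\log p^\gamma_{t_k}$ gives $W_1(\operatorname{Law}(Y_0),p_0)\ge c\gamma$ for all $N\ge1$.*

### 3.2 Mismatched step sizes

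We now train with step $\theta\gamma$ and sample with step $\gamma$. The case $\theta=0$ corresponds to the exact score of the RBM. Define
$$\mathcal I(p_0)=\int_0^\infty\!\!\int_{\partial\mathcal M}|\nabla\log\bar p_t|^2\,d\sigma\,dt,$$
where boundary values are traces of $H^1$ functions.

**Theorem 5.** *Fix $\theta\ge0$ and take $s_k=\nabla\log p^{\theta\gamma}_{t_k}$. Let $\gamma\to0$ with $e^{-\lambda T}\le\gamma$. For every Lipschitz $f$,*
$$\mathbb Ef(Y_0)-\int fp_0=\frac{(\sqrt\theta-1)\sqrt\gamma}{\sqrt{8\pi}}\int_0^\infty\!\!\int_{\partial\mathcal M}\nabla\bar p_t\cdot\nabla\frac{P_t(p_0f)}{\bar p_t}\,d\sigma\,dt+o(\sqrt\gamma).$$
*In particular,*
$$\mathbb E\Big[\frac1{p_0(Y_0)}\Big]-|\mathcal M|=\frac{(1-\sqrt\theta)\sqrt\gamma}{\sqrt{8\pi}}\,\mathcal I(p_0)+o(\sqrt\gamma).\tag{1}$$
*If $\theta\neq1$ and $\mathcal I(p_0)>0$, then $W_1(\operatorname{Law}(Y_0),p_0)\asymp\sqrt\gamma$.*

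The Neumann condition forces $\mathcal I(p_0)=0$ when $d=1$, and for radial data in a ball. The next result shows that such cases are exceptional.

**Proposition 6.** *Let $d\ge2$. Then $\mathcal I(p_0)>0$ if $p_0$ is not constant on $\partial\mathcal M$. If $\mathcal M$ is a polytope, then $\mathcal I(p_0)>0$ whenever $p_0\ne p_\infty$.*

**Assumptions on $\mathcal M$ and $p_0$.** Our proofs use convexity in an essential way, and do not cover non-convex domains or curved manifolds. The lower bound on $p_0$ keeps the scores bounded. The step size is constant along each chain. We do not track the dimension: the constants involve $\inf a$, which is about $2^{-d}$ on the hypercube.

## 4 Related work on discretisation errors

The closest work is Fishman et al. (2023b), whose convergence theorem is qualitative and concerns the noising chain. Holk et al. (2024, 2026) give statistical rates for reflected diffusion models whose dynamics run in continuous time. On compact manifolds without boundary, De Bortoli et al. (2022) and Xu et al. (2026) obtain discretisation errors of order $1/2$. The latter allow general data and have polynomial dependence on $d$. In $\mathbb R^d$, first-order results are due to Li and Yan (2025) and Hurault et al. (2026). To our knowledge, Theorem 3 is the first bound of order one for a Metropolis diffusion model.

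For reflected SDEs, Gobet (2001), Bossy et al. (2004) and Leimkuhler et al. (2023) construct schemes of weak order one. These use the geometry of the boundary and are analysed on smooth domains. The loss of accuracy caused by rejection at a wall is known in computational physics (Szymczak and Ladd, 2003), including the slowing of diffusion parallel to the wall (Lee et al., 2021). Diaconis et al. (2011) study the spectrum of Metropolis chains on Lipschitz domains.

The view of a diffusion model as the reversal of a discrete chain goes back to Sohl-Dickstein et al. (2015). Our telescoping argument follows Talay and Tubaro (1990). Proposition 9 is a discrete analogue of the Reilly-type $H^2$ estimate on convex domains (Grisvard, 1985). Proposition 12 adapts the localisation method of Stewart (1974), with exponential weights in the manner of Davies (1989).

## 5 An example on the hypercube

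Let $\mathcal M=(0,1)^d$ and $p_0(x)=1+b\cos(\pi x_1)$ with $0<b<1$. Then $\bar p_t=1+b_t\cos(\pi x_1)$, where $b_t=be^{-\pi^2t/2}$. The score vanishes on the two facets orthogonal to the first axis. Its square integrates to $\pi^2((1-b_t^2)^{-1/2}-1)$ on each of the other $2(d-1)$ facets. Integrating in time, (1) becomes
$$\mathbb E\Big[\frac1{p_0(Y_0)}\Big]-1=(1-\sqrt\theta)(d-1)\sqrt{\frac{2\gamma}\pi}\,\log\frac2{1+\sqrt{1-b^2}}+o(\sqrt\gamma).$$
The bias of a mismatched model thus comes from constraints on the coordinates that the data density does not depend on. A rejection caused by any of them also freezes the first coordinate.

## 6 Conclusion

We have shown that Metropolis diffusion models on convex domains are first-order accurate, and that this accuracy comes from matching the noising and denoising chains. In particular, a more accurate simulation of the RBM during training can make the generated distribution less accurate. Natural next questions are the dependence on the dimension and the rate on domains with re-entrant corners.

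---

# Supplementary to: Metropolis Diffusion Models Cancel Their Own Boundary Bias

## A Overview

In Appendix B, we analyse a single step of the chains. In Appendix C, we prove regularity estimates that are uniform in the step size. Theorem 3 and Proposition 4 are proved in Appendix D, and Theorem 5 and Proposition 6 in Appendix E.

**Notation.** Spatial integrals are over $\mathcal M$ unless stated otherwise. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal M)$, and add a subscript $a$ for those of $L^2(a\,dx)$. Constants $C$ may depend on $\mathcal M$, $\inf p_0$, $\operatorname{Lip}p_0$, $S$ and $\theta$, but never on $\gamma$, $k$ or $N$. The constant $\lambda>0$ depends only on $\mathcal M$ and is decreased finitely many times.

Let $h=\sqrt\gamma$, let $\varphi$ be the density of $\mathrm N(0,\gamma I)$, and let $r=1-a$. Under $\mathbb E_y$, the variable $X$ has law $\mathrm N(y,\gamma I)$ conditioned on $\mathcal M$, and $\xi=X-y$. Define
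$$\hat Kf(y)=\mathbb E_yf(X),\qquad K=a\hat K+rI,\qquad L=(K-I)/\gamma,\qquad\mathcal E(f)=-\langle f,Lf\rangle .$$
Here $\hat K$ and $K$ are the rejection and Metropolis kernels of Fishman et al. (2023b). We have
$$\hat Kf-f=\frac{\gamma Lf}{a},\qquad \mathcal E(f)=\frac1{2\gamma}\iint\varphi(x-y)|f(x)-f(y)|^2\,dx\,dy.$$
The operator $K$ is self-adjoint on $L^2(dx)$, and $\hat K$ is self-adjoint on $L^2(a\,dx)$. Both have spectrum in $[0,1]$, since $\varphi$ is positive definite. The density of $X_k$ is $q_k=K^kp_0$. Differentiating $a$ gives
$$m(y):=\mathbb E_y\xi=\gamma\nabla\log a(y),\qquad \Sigma(y):=\operatorname{Cov}_yX=\gamma I+\gamma^2\nabla^2\log a(y).$$
Finally, set
$$\|u\|_h=\|u\|+h\|\nabla u\|,\qquad\mathcal N(u)=\|Lu\|_h,\qquad[f]=\sup_{x,y}\frac{|f(x)-f(y)|}{|x-y|+h}.$$

**Standard facts.**

**(F1)** By convexity, $|\mathcal M\cap B(y,j\ell)|\le j^d|\mathcal M\cap B(y,\ell)|$ for $y\in\mathcal M$ and $j\ge1$. Hence $a\ge a_0>0$ uniformly in $\gamma\leq 1$, and $\mathbb E_y|\xi|^j\le C_jh^j$. Also $|\nabla a|\le C/h$, so multiplication by $a$ and by $1/a$ is bounded for $\|\cdot\|_h$. Thus $\|\hat Ku-u\|_h\asymp\gamma\mathcal N(u)$.

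**(F2)** $\operatorname{Var}_yg\le\gamma\,\mathbb E_y|\nabla g|^2$ for $g\in H^1(\mathcal M)$ (Brascamp and Lieb, 1976). In particular $\Sigma\le\gamma I$, so $\log a$ is concave.

**(F3)** If $\Phi$ is the standard normal distribution function, then $\Phi^{-1}(a)$ is concave. This is the inequality of Ehrhard (1983), applied to translates of $\mathcal M$.

**(F4)** $\|\nabla^2u\|\le C\|\Delta u\|$ for $u\in\operatorname{Dom}\Delta$ (Grisvard, 1985, Section 3.2), and $|\nabla P_tf|\le P_t|\nabla f|$ (Wang and Yan, 2013). Moreover, $\Delta$ has compact resolvent and a spectral gap, and $P_1:L^2\to L^\infty$ is bounded (Davies, 1989). Together these give $\operatorname{Lip}P_tf\le Ce^{-\lambda t}\operatorname{Lip}f$.

**(F5)** Let $A$ be a contraction on a complex Banach space with $\|(z-A)^{-1}\|\le C_0/|z-1|$ for $|z|>1$. Then $\sup_k(k+1)\|A^{k+1}-A^k\|<\infty$ (Lyubich, 1999; Nagy and Zemánek, 1999). Applying this to direct sums shows that the bound depends only on $C_0$.

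**Lemma 7.** *Let $\omega(y)=\mathbb E[e^{|Z|^2/4}\mathbf 1_{y+hZ\notin\mathcal M}]$. Then $\int\omega\le Ch$. For $g\in H^1(\mathcal M)$,*
$$\frac1h\int r|g|\le C\|g\|^{1/2}\|g\|_{H^1}^{1/2},\qquad\lim_{\gamma\to0}\frac1h\int rg=\frac1{\sqrt{2\pi}}\int_{\partial\mathcal M}g\,d\sigma.$$

*Proof.* On a Lipschitz domain, the integral of $|g|$ over the points within distance $\delta$ of the boundary is at most $C\delta\|g\|_{W^{1,1}}$. Taking $\delta=h|Z|$ gives $\int\omega|g|\le Ch\|g\|_{W^{1,1}}$. Apply this to $1$ and to $g^2$. Since $r\le\omega$, the Cauchy–Schwarz inequality gives the stated bound.

By density, it suffices to prove the limit for Lipschitz $g$. On each chord of $\mathcal M$ parallel to $z$, the points $y$ with $y+hz\notin\mathcal M$ form the final segment of length $h|z|$, or the whole chord if it is shorter. Hence
$$\frac1h\int g(y)\mathbf 1_{y+hz\notin\mathcal M}\,dy\to\int_{\partial\mathcal M}g\,(z\cdot\mathbf n)_+\,d\sigma,$$
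where $\mathbf n$ is the outward normal, and the left side is bounded by $C|z|\|g\|_\infty$. We conclude using $\mathbb E(Z\cdot\mathbf n)_+=(2\pi)^{-1/2}$. ∎

## B Properties of a single step

### B.1 Gradient and second-order estimates

**Lemma 8.** *We have $\gamma|\nabla\hat Kf(y)|^2\le\operatorname{Var}_yf$. Consequently, for $n\geq1$,*
$$\operatorname{Lip}\hat Kf\le\operatorname{Lip}f,\quad\operatorname{Lip}\hat Kf\le C[f],\quad\|\hat Kf\|_h\le C\|f\|,\quad\operatorname{Lip}\hat K^nf\le\frac{\|f\|_\infty}{\sqrt{n\gamma}}.$$

*Proof.* Differentiation gives $\nabla\hat Kf=\gamma^{-1}\operatorname{Cov}_y(f,X)$. The first claim follows from $\Sigma\le\gamma I$, and with (F2) it gives $|\nabla\hat Kf|^2\le\hat K|\nabla f|^2$. The first three consequences follow. For the last, we use the usual reverse Poincaré argument (Bakry et al., 2014):
$$\hat K^n(f^2)-(\hat K^nf)^2=\sum_{j<n}\hat K^{n-1-j}\big(\operatorname{Var}_\cdot\hat K^jf\big)\ge n\gamma|\nabla\hat K^nf|^2.\qquad∎$$

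We introduce three quadratic forms, and use the same letters for their polarisations:
$$B(u)=\int a|\nabla u|^2,\qquad V(u)=\frac1\gamma\int a(y)\operatorname{Var}_yu\,dy=\frac1\gamma\langle u,(I-\hat K^2)u\rangle_a,\qquad Q=B-V.$$
By (F2) and the invariance of $a\,dx$ under $\hat K$, we have $0\le Q\le B$ on $H^1$.

**Proposition 9.** *Let $f\in L^2$, $v=\nabla\hat Kf$ and $\rho(y,x)=f(x)-f(y)-v(y)\cdot(x-y)$. Then*
$$\frac{Q(\hat Kf)^{1/2}}h+\frac{\|m\cdot v\|}\gamma+\frac1\gamma\Big(\iint\varphi(x-y)\rho(y,x)^2\Big)^{1/2}+\|\nabla^2\hat Kf\|\le C\|Lf\|.$$

*Proof.* Put $A_1(y)=\operatorname{Var}_y(f(X)-v(y)\cdot X)$ and $A_2=v^\top(\gamma I-\Sigma)v$. Both are non-negative. Since $\operatorname{Cov}_y(f,X)=\gamma v$, we have $A_1+A_2=\operatorname{Var}_yf-\gamma|v|^2$. Integrating against $a$ gives
$$Q(\hat Kf)+\frac1\gamma\int a(A_1+A_2)=V(f)-V(\hat Kf)=\frac1\gamma\|(I-\hat K^2)f\|_a^2\le\frac{4\gamma}{a_0}\|Lf\|^2.\tag{2}$$
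This bounds the first term.

Let $\zeta=\Phi^{-1}(a)$ and $\Lambda=\Phi'/\Phi$, so that $\Lambda'(x)=-\Lambda(x)(x+\Lambda(x))$. By (F3),
$$-\nabla^2\log a\ge\big(1+\zeta/\Lambda(\zeta)\big)\,\nabla\log a\otimes\nabla\log a.$$
The function $1+x/\Lambda(x)$ is continuous, positive by Mills' inequality, and at least $1$ for $x\ge0$. Since $\zeta\ge\Phi^{-1}(a_0)$, we obtain $(m\cdot v)^2\le CA_2$. This bounds the second term. The third is bounded using
$$\mathbb E_y\rho(y,X)^2=A_1+(\gamma Lf/a-m\cdot v)^2.$$

For the last term, fix $y$ and a unit vector $e$, and set $g(x)=(e\cdot(x-\mathbb E_yX))^2$. Then
$$\partial_e^2\hat Kf(y)=\gamma^{-2}\operatorname{Cov}_y(f,g),\qquad\mathbb E_y\nabla g=0,\qquad\operatorname{Var}_yg\le\gamma\mathbb E_y|\nabla g|^2\le4\gamma^2.$$
Hence $|\operatorname{Cov}_y(f-v\cdot X,g)|\le2\gamma A_1^{1/2}$. The quadratic form $u\mapsto\gamma\mathbb E_y|\nabla u|^2-\operatorname{Var}_yu$ is non-negative by (F2), and takes the value $A_2(y)$ at $x\mapsto v(y)\cdot x$. Its Cauchy–Schwarz inequality gives $|\operatorname{Cov}_y(v\cdot X,g)|\le2\gamma A_2^{1/2}$. We conclude with (2). ∎

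Part (c) of the next lemma is a Green formula for the Metropolis chain. It carries the weight $a$, and its error has order $\gamma$.

**Lemma 10.** *For $u,e\in H^1$ and $f\in L^2$:*

(a) $\mathcal N(\hat Kf)\le C\|Lf\|$;

(b) $Q(u)\le C\gamma\mathcal N(u)^2$ *and* $\|m\cdot\nabla u\|\le C\gamma\mathcal N(u)$;

(c) $|B(u,\hat Kf)+2\langle u,Lf\rangle|\le C\gamma\,\mathcal N(u)\|Lf\|$;

(d) $|B(u,e)|\le C\mathcal N(u)\|e\|_h$.

*Proof.* For (a), apply Lemma 8 to $\hat K^2f-\hat Kf=\gamma\hat K(Lf/a)$ and use (F1).

For (b), write $u=\hat Ku+(u-\hat Ku)$. Proposition 9 controls the first part. For the second, use $\|\nabla(u-\hat Ku)\|\le Ch\mathcal N(u)$, $Q\le B$ and $|m|\le Ch$.

For (c), part (b) and Proposition 9 give $|Q(u,\hat Kf)|\le C\gamma\mathcal N(u)\|Lf\|$. Moreover,
$$V(u,\hat Kf)=-\langle(\hat K+\hat K^2)u,Lf\rangle,\qquad\|(\hat K+\hat K^2)u-2u\|\le C\gamma\|Lu\|.$$

For (d), we have $|V(u,e)|=|\langle Lu,(I+\hat K)e\rangle|\le C\|Lu\|\|e\|$ and $|Q(u,e)|\le Ch\mathcal N(u)\|\nabla e\|$. ∎

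### B.2 A step with drift

One denoising step with drift $s$ has transition operator
$$R_sf(y)=f(y)+\int\varphi\big(x-y-\gamma s(y)\big)\big(f(x)-f(y)\big)\,dx.$$
Note that $R_0=K$.

**Lemma 11.** *Let $f$ be bounded and $\|s\|_\infty,\|s'\|_\infty\le S$.*

(a) $|R_sf-R_{s'}f|\le C\gamma|s-s'|\,[f]$ *pointwise.*

(b) *We have*
$$R_sf-f=\gamma Lf+\gamma a\,s\cdot\nabla\hat Kf+\gamma(s\cdot m)Lf+E,\qquad\|E\|_{L^1}\le C\gamma^2\|s\|_\infty^2\big(\|Lf\|+[f]\big).$$

(c) *If $s=\nabla\log u$, with $u$ Lipschitz and $0<u\le\sup p_0$, then*
$$\Big|\langle u,R_sf-f\rangle-\frac\gamma2B(u,\hat Kf)\Big|\le C\gamma^2\Big(\mathcal N(u)\|Lf\|+\|s\|_\infty^2\big(\|Lf\|+[f]\big)\Big).$$

*Proof.* Write $\xi=x-y$. The gradient of $\varphi(\xi-\gamma s)$ in $s$ is $(\xi-\gamma s)\varphi(\xi-\gamma s)$. The integral of its norm against $|\xi|+h$ is at most $C\gamma$, which gives (a).

For (b), write $\varphi(\xi-\gamma s)=\varphi(\xi)(1+s\cdot\xi+W)$. Expanding the exponential and computing Gaussian means gives
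$$|W|\le C\gamma\|s\|_\infty^2e^{|\xi|^2/(8\gamma)},\qquad\int_{\mathbb R^d}\varphi W\xi\,d\xi=0.$$
Let $v$ and $\rho$ be as in Proposition 9. The explicit terms in (b) follow from
$$\int\varphi(\xi)\,\xi\,(f(x)-f(y))\,dx=a\operatorname{Cov}_y(f,X)+am(\hat Kf-f)=\gamma av+\gamma mLf.$$
The remainder is
$$E(y)=\int_{\mathcal M}\varphi W\rho\,dx-v(y)\cdot\int_{\mathbb R^d\setminus\mathcal M}\varphi W\xi\,dx.$$
By the Cauchy–Schwarz inequality and Proposition 9, the first term has $L^1$ norm at most $C\gamma^2\|s\|_\infty^2\|Lf\|$. The second is bounded pointwise by $Ch^3\|s\|_\infty^2[f]\,\omega$, and Lemma 7 applies.

For (c), integrate (b) against $u$ and use $us=\nabla u$:
$$\langle u,R_sf-f\rangle=\gamma\langle u,Lf\rangle+\gamma B(u,\hat Kf)+\gamma\langle m\cdot\nabla u,Lf\rangle+\langle u,E\rangle.$$
We conclude with Lemma 10(b) and (c). ∎

## C Uniform regularity of the chains

**Proposition 12.** *For all $k\ge0$:*

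(a) $\|LK^kf\|_\infty\le C\,t_{k+1}^{-1}\|f\|_\infty$;

(b) $[K^kf]\le C\,t_{k+1}^{-1/2}e^{-\lambda t_k}\|f\|_\infty$;

(c) $\operatorname{Lip}K^kf\le Ce^{-\lambda t_k}\operatorname{Lip}f$.

*Proof.* **Interpolation.** We have $u=\hat K^nu-\gamma\sum_{j<n}\hat K^j(Lu/a)$. Apply Lemma 8 for $j\geq1$, and the bound $[g]\le2\|g\|_\infty/h$ for $j=0$. This gives
$$[u]\le\operatorname{Lip}\hat K^nu+C\sqrt{n\gamma}\,\|Lu\|_\infty.\tag{3}$$
For $\ell\ge h$, take $n=\lceil4\ell^2/\gamma\rceil$. Then $\|u-\hat K^nu\|_\infty\le C\ell^2\|Lu\|_\infty$ and $\ell\operatorname{Lip}\hat K^nu\le\|u\|_\infty/2$. Comparing $\hat K^nu(y)$ with its average over $\mathcal M_{y,\ell}=\mathcal M\cap B(y,\ell)$ yields
$$\|u\|_\infty\le2\sup_y\frac1{|\mathcal M_{y,\ell}|}\int_{\mathcal M_{y,\ell}}|u|+C_1\ell^2\|Lu\|_\infty.\tag{4}$$
This also holds for complex $u$, by applying it to $\operatorname{Re}(e^{i\vartheta}u)$ for all $\vartheta$.

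**Proof of (a).** We check the hypothesis of (F5) in the supremum norm. The case $|z|\ge2$ is immediate. Let $1<|z|<2$, $\eta=|z-1|$ and $(z-K)u=f$. Fix $y\in\mathcal M$, and put $w(x)=e^{-\alpha|x-y|}$, where $\alpha h=c_1\sqrt\eta$ for a small constant $c_1\le1/2$. Set $g=wu$ and $D=\gamma\mathcal E(g)\in[0,\|g\|^2]$.

With $\tau=\log(w(x)/w(x'))$, the product $(u(x)-u(x'))(w^2\bar u(x)-w^2\bar u(x'))$ equals
$$|g(x)-g(x')|^2-2(\cosh\tau-1)\operatorname{Re}\big(g(x)\bar g(x')\big)+2i\sinh\tau\,\operatorname{Im}\big(g(x)\bar g(x')\big).$$
We have $|\tau|\le\alpha|x-x'|$ and $|\operatorname{Im}(g(x)\bar g(x'))|\le|g(x)||g(x)-g(x')|$. Testing the equation against $w^2\bar u$ therefore gives
$$\big|(z-1)\|g\|^2+D\big|\le\|wf\|\|g\|+C\big(\alpha^2\gamma\|g\|^2+\alpha h\|g\|D^{1/2}\big).$$
For $x\in[0,1]$ we have $|z-x|\ge1-x$, and hence also $|z-x|\ge\eta/2$. The left side is thus at least $(\eta\|g\|^2+D)/3$. For $c_1$ small enough, it follows that
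$$\eta\|wu\|\le6\|w\|\,\|f\|_\infty.\tag{5}$$

Fix $\delta>0$ with $C_1\delta^2\le1/2$. If $\eta\le\delta^2$, take $\ell=\delta h/\sqrt\eta\ge h$. Then $\alpha\ell=c_1\delta$, so (F1) gives $\|w\|^2\le C|\mathcal M_{y,\ell}|$. By (5), the averages in (4) are at most $C\|f\|_\infty/\eta$. Since $\gamma Lu=(z-1)u-f$, we also have $\ell^2\|Lu\|_\infty\le\delta^2(\|u\|_\infty+\|f\|_\infty/\eta)$. So (4) gives $\|u\|_\infty\le C\|f\|_\infty/\eta$.

If $\eta>\delta^2$, then $\alpha h\asymp1$, and (5) gives
$$|a\hat Ku(y)|\le\|\varphi(\cdot-y)/w\|\,\|wu\|\le Ch^{-d/2}h^{d/2}\|f\|_\infty.$$
Since $(z-r)u=a\hat Ku+f$, $|z-r|\ge a_0$ and $\eta\le3$, the same conclusion holds. Now (F5) proves (a).

**Proof of (b).** Let $f$ have mean zero. The Poincaré inequality on $\mathcal M$ gives $\|f\|\le\|f-\hat Kf\|+C\|\nabla\hat Kf\|$. Moreover,
$$\|f-\hat Kf\|_a^2\le\gamma\mathcal E(f),\qquad B(\hat Kf)\le V(f)\le2\mathcal E(f).$$
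So $\mathcal E(f)\ge\lambda_0\|f\|^2$ for some $\lambda_0>0$ independent of $\gamma$. By (a) and (4) with $\ell=1$,
$$\|K^kf\|_\infty\le C\big(e^{-\lambda_0t_k}+t_{k+1}^{-1}\big)\|f\|_\infty.$$
The factor is at most $1/2$ after a fixed time. Iterating gives $\|K^kf\|_\infty\le Ce^{-2\lambda t_k}\|f\|_\infty$.

For any bounded $f$, (3) with $n=k+1$, Lemma 8 and (a) give $[K^kf]\le Ct_{k+1}^{-1/2}\|f\|_\infty$. Subtracting the mean and splitting $k$ into two halves proves (b).

**Proof of (c).** Let $\operatorname{Lip}f=1$. Since $\log a$ is concave, $(x-y)\cdot m(x)\le\gamma\log(1/a_0)$ for $x,y\in\mathcal M$. Hence $L(|\cdot-y|^2)\le2\log(1/a_0)+d$, and so $\|K^kf-f\|_\infty\le C\sqrt{t_k}$. For $k\ge1$, (a) then gives
$$\|LK^kf\|_\infty\le\sum_{j\ge0}\big\|LK^{2^jk}\big(f-K^{2^jk}f\big)\big\|_\infty\le C/\sqrt{t_k}.$$
By Lemma 8, $\operatorname{Lip}\hat K^kK^kf\le1+\|K^kf-f\|_\infty/\sqrt{t_k}\le C$. So (3) gives $[K^kf]\le C$. Using (b) for $t_k\ge1$, we obtain $[K^kf]\le Ce^{-\lambda t_k}$ for all $k$. Finally,
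$$\nabla Ku(y)=r(y)\nabla u(y)+\frac1\gamma\int\varphi(x-y)(x-y)\big(u(x)-u(y)\big)\,dx.\tag{6}$$
Thus $\operatorname{Lip}Ku\le(1-a_0)\operatorname{Lip}u+C[u]$. Iterating, with $\lambda\le a_0/2$, proves (c). ∎

Given a test function $f$, define $f_0=f$ and $f_{k+1}=R_{s_{k+1}}f_k$. Then $f_k(y)=\mathbb E[f(Y_0)\mid Y_k=y]$.

**Lemma 13.**

(a) *For $\gamma'\in[0,1]$, we have $\inf p_0\le p_t^{\gamma'}\le\sup p_0$ and $\operatorname{Lip}p_t^{\gamma'}\le Ce^{-\lambda t}$.*

(b) $\gamma\sum_{k\ge0}\mathcal N(q_k)^2\le C$.

(c) *If $\operatorname{Lip}f\le1$ and the fields are $S$-admissible, then $[f_k]\le C$ and $\gamma\sum_{k<N}\|Lf_k\|^2\le C$.*

*Proof.* Part (a) follows from the fact that $K$ and $P_t$ are Markov operators, Proposition 12(c) and (F4).

Next, consider any recursion $u_{k+1}=Ku_k+\gamma\psi_k$, and put $g=Lu_k+\psi_k$. Since $\gamma\mathcal E(g)\le\|g\|^2$,
$$\mathcal E(u_{k+1})-\mathcal E(u_k)\le-2\gamma\langle g,Lu_k\rangle+\gamma\|g\|^2=\gamma\|\psi_k\|^2-\gamma\|Lu_k\|^2.$$
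Summing gives
$$\gamma\sum_k\|Lu_k\|^2\le\mathcal E(u_0)+\gamma\sum_k\|\psi_k\|^2.\tag{7}$$

For (b), (6) gives $\|\nabla Ku\|\le(1-a_0)\|\nabla u\|+(2\mathcal E(u))^{1/2}$. The spectral theorem gives $\gamma\sum_k\mathcal E(K^ku)\le\|u\|^2$. By Young's convolution inequality,
$$\gamma\sum_{k\ge0}\|\nabla K^ku\|^2\le C\|u\|_h^2.\tag{8}$$
Since $p_0$ and $Kp_0$ have bounded Lipschitz constants, $\|Lp_0\|_h\le C/h$. So (8) with $u=Lp_0$ gives $\gamma\sum_kh^2\|\nabla Lq_k\|^2\le C$. Also, (7) with $\psi_k=0$ gives $\gamma\sum_k\|Lq_k\|^2\le C$. This proves (b).

For (c), let $\psi_k=\gamma^{-1}(R_{s_{k+1}}-K)f_k$. By Lemma 11(a), $\|\psi_k\|_\infty\le C\|s_{k+1}\|_\infty[f_k]$. Applying Proposition 12 to $f_k=K^kf+\gamma\sum_{j<k}K^{k-1-j}\psi_j$ gives
$$[f_k]\le C+C\gamma\sum_{j<k}t_{k-j}^{-1/2}e^{-\lambda t_{k-j}}\|s_{j+1}\|_\infty[f_j].$$
By Hölder's inequality with exponents $3/2$ and $3$,
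$$[f_k]^3\le C+C\gamma\sum_{j<k}\|s_{j+1}\|_\infty^3[f_j]^3.$$
Since $\gamma\sum_j\|s_j\|_\infty^3\le S^3$, Grönwall's lemma gives $[f_k]\le C$. The remaining bound follows from (7). ∎

## D Matched step sizes

We may assume that $S\ge S_0$. We normalise test functions so that $\operatorname{Lip}f\le1$ and $\|f\|_\infty\le\operatorname{diam}\mathcal M$. For any densities $u_0=p_0,u_1,\dots,u_N$, telescoping gives
$$\mathbb Ef(Y_0)-\langle p_0,f\rangle=\langle p_\infty-u_N,f_N\rangle+\sum_{k<N}\Big(\langle u_{k+1},R_{s_{k+1}}f_k-f_k\rangle+\langle u_{k+1}-u_k,f_k\rangle\Big).\tag{9}$$

*Proof of Theorem 3.* Take $u_k=q_k$ in (9). The first term is $O(e^{-\lambda T})$ by Lemma 13(a). In the sum, keep the functions $f_k$ fixed and replace the operator $R_{s_{k+1}}$ by $R_{\nabla\log q_{k+1}}$. By Lemmas 11(a) and 13(c), this costs at most $C\varepsilon$.

Set
$$e_k=\big(\mathcal N(q_k)+\mathcal N(q_{k+1})+e^{-\lambda t_k}\big)\|Lf_k\|+e^{-\lambda t_k}.$$
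By Lemma 11(c), the denoising step contributes
$$\langle q_{k+1},R_{\nabla\log q_{k+1}}f_k-f_k\rangle=\frac\gamma2B(q_{k+1},\hat Kf_k)+O(\gamma^2e_k).$$
By Lemma 10(c), the noising step contributes
$$\langle q_{k+1}-q_k,f_k\rangle=\gamma\langle q_{k+1},Lf_k\rangle-\gamma^2\langle Lq_k,Lf_k\rangle=-\frac\gamma2B(q_{k+1},\hat Kf_k)+O(\gamma^2e_k).$$
The leading terms cancel. Lemma 13 and the Cauchy–Schwarz inequality give $\gamma\sum_ke_k\le C$, so the remainders sum to $O(\gamma)$. ∎

*Proof of Proposition 4.* Fix a non-zero $\chi\in C_c^\infty(\mathcal M)$ and $\kappa\ge1$. Set
$$\ell=h/\kappa,\qquad f=\ell^2\partial_1\big(\chi\sin(x_1/\ell)\big),\qquad p_0=p_\infty+f.$$
In this proof, $C$ and $c_0>0$ do not depend on $\kappa$. For small $\gamma$, the function $p_0$ is a density with $p_0\ge p_\infty/2$, and
$$\operatorname{Lip}f\le C,\qquad\|f\|_h\le Ch,\qquad\langle p_0,f\rangle=\|f\|^2\ge c_0\gamma/\kappa^2.$$

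Extend $f$ by zero and let $g=\varphi*f$. Since $\mathbb E[\chi(y+hZ)e^{i\kappa Z_1}]=e^{-\kappa^2/2}\chi(y)+O(h)$, where $Z_1$ is the first coordinate of $Z$, we have
$$\|g\|_\infty+h\|\nabla g\|_\infty\le Ch\big(e^{-\kappa^2/2}+h\big).$$
The function $f$ has mean zero and is supported in a fixed compact subset of $\mathcal M$. Hence $\int_{\mathcal M}g=o(\gamma)$, and $R_{s_1}f(y)=g(y+\gamma s_1(y))+o(\gamma)$ uniformly in $y$.

Let $\nu$ be the density of $Y_1$. With zero drift, the denoising chain would remain uniform. Comparing the Gaussian proposals of the two chains and using (8) with $u=f$ gives
$$\operatorname{KL}(p_\infty\,\|\,\nu)\le\frac\gamma2\sum_kp_\infty\|s_k\|^2\le C\|f\|_h^2\le C\gamma.$$
By Pinsker's inequality, $\|\nu-p_\infty\|_{L^1}\le Ch$. Therefore
$$|\mathbb Ef(Y_0)|\le Ch\|g\|_\infty+C\gamma\|\nabla g\|_\infty+o(\gamma)\le Ce^{-\kappa^2/2}\gamma+o(\gamma).$$
We conclude by fixing $\kappa$ so large that $Ce^{-\kappa^2/2}\le c_0/(2\kappa^2)$. ∎

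## E Mismatched step sizes

Let $\gamma'=\theta\gamma\le1$ and $p'_t=p_t^{\gamma'}$. For $\theta>0$, primes denote objects built with step $\gamma'$. For $\theta=0$, we set $a'=1$ and $r'=0$.

### E.1 Comparing step sizes

**Lemma 14.**

(a) $\mathcal N(u)\le C\|\Delta u\|$ *for $u\in\operatorname{Dom}\Delta$.*

(b) *If $\theta>0$, then $\mathcal N'(u)\asymp\mathcal N(u)$ for $u\in H^1$.*

*Proof.* In (a), we write $O(h^j)$ for a function of $y$ whose $L^2$ norm is at most $Ch^j\|\Delta u\|$. By Taylor's formula along segments, Minkowski's inequality and (F4),
$$\mathbb E_y\big[|\xi|^j|\nabla u(X)-\nabla u(y)|\big]=O(h^{j+1}),\qquad\mathbb E_y\big[|\xi|^j|u(X)-u(y)-\nabla u(y)\cdot\xi|\big]=O(h^{j+2}).$$
Green's formula with the test functions $\varphi(x-y)$ and $(x-y)\varphi(x-y)$ gives
$$\mathbb E_y[\xi\cdot\nabla u(X)]=\gamma\mathbb E_y\Delta u(X),\qquad\mathbb E_y\big[(I-\gamma^{-1}\xi\xi^\top)\nabla u(X)\big]=-\mathbb E_y[\xi\Delta u(X)].$$
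Hence $m\cdot\nabla u=O(h^2)$ and $\gamma^{-1}\mathbb E_y[\xi\xi^\top]\nabla u=\nabla u+O(h)$. It follows that $\hat Ku-u=O(h^2)$ and
$$\nabla\hat Ku=\gamma^{-1}\big(\mathbb E_y[\xi\xi^\top]-mm^\top\big)\nabla u+O(h)=\nabla u+O(h).$$
With (F1), this proves (a).

For (b), Lemma 10(b) and (d) give, for all $e\in H^1$,
$$\int\nabla u\cdot\nabla e=B(u,e/a)+\gamma^{-1}\langle m\cdot\nabla u,e\rangle\le C\mathcal N(u)\|e\|_h.$$
Take $\tilde u=(I-\gamma\Delta)^{-1}u$ and $e=u-\tilde u=-\gamma\Delta\tilde u$. Then $\|e\|^2+\gamma\|\nabla e\|^2=\gamma\int\nabla u\cdot\nabla e$, so $\|e\|_h\le C\gamma\mathcal N(u)$. By (a) and Lemma 8 at step $\gamma'$,
$$\mathcal N'(u)\le C\|\Delta\tilde u\|+C\gamma^{-1}\|e\|_h\le C\mathcal N(u).$$
The reverse bound follows by symmetry. ∎

Define $U_t=\bar p_t$ if $\theta=0$, and $U_t=\hat K'q'_{\lfloor t/\gamma'\rfloor}$ otherwise. By Lemmas 8 and 13, $\operatorname{Lip}U_t\le Ce^{-\lambda t}$.

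**Lemma 15.** *There is a function $\beta$ with $\int_0^\infty\beta^2\,dt\le C$ such that, for all $k$, almost every $t\in(t_k,t_{k+1})$ and all $u\in H^1$,*
$$\mathcal N(p'_{t_{k+1}})+\|\partial_tp'_t\|+\|\nabla^2U_t\|+\gamma^{-1}\|p'_{t_{k+1}}-U_t\|_h\le\beta(t),\tag{10}$$
$$\Big|\langle\partial_tp'_t,u\rangle+\frac12\int a'\nabla U_t\cdot\nabla u\Big|\le\gamma\beta(t)\mathcal N(u).\tag{11}$$

*Proof.* For $\theta=0$, take $\beta(t)=C\|\Delta\bar p_t\|$, and note that $\int_0^\infty\|\Delta\bar p_t\|^2dt=\|\nabla p_0\|^2$. The left side of (11) vanishes. The bound (10) follows from Lemma 14(a), (F4) and the spectral estimate $\|P_\tau g-g\|_h\le C\gamma\|\Delta g\|$ for $\tau\le\gamma$.

For $\theta>0$, take $\beta(t)=C\sum\mathcal N'(q'_j)$, summing over the boundedly many $j\geq0$ with $|j\gamma'-t|\le\gamma+\gamma'$. Its square has bounded integral by Lemma 13(b). We have $\partial_tp'_t=L'q'_{\lfloor t/\gamma'\rfloor}$ and
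$$\|q'_{j+1}-q'_j\|_h+\|\hat K'q'_j-q'_j\|_h\le C\gamma\mathcal N'(q'_j).$$
Thus (10) follows from Lemma 14(b) and Proposition 9. The bound (11) is Lemma 10(c) at step $\gamma'$, combined with Lemma 14(b). ∎

### E.2 Convergence of the test functions

Let $F_t^\gamma=\hat Kf_{\lfloor t/\gamma\rfloor}$. By Lemma 8, Proposition 9 and Lemma 13(c),
$$\operatorname{Lip}F^\gamma_t\le C,\qquad\int_0^T\|\nabla^2F_t^\gamma\|^2dt\le C.\tag{12}$$

**Lemma 16.** *Let $g_t=P_tg_0$, where $g_0$ is Lipschitz and $\inf g_0>0$. Let $\gamma\to0$ and $T\to\infty$, with $S$-admissible fields such that $s_{\lfloor t/\gamma\rfloor+1}\to\nabla\log g_t$ in $L^2((0,\tau)\times\mathcal M)$. Then $F^\gamma_t\to P_t(g_0f)/g_t$ in $L^2(0,\tau;H^1)$.*

*Proof.* Let $\tilde f_t$ be the linear interpolation of $(f_k)$. Its time derivative is $Lf_k+\psi_k$, which is bounded in $L^2((0,\tau)\times\mathcal M)$ by the proof of Lemma 13. Since $[f_k]\le C$, we also have $\|\tilde f_t-F_t^\gamma\|_\infty\le Ch$.

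By (12) and the Arzelà–Ascoli theorem, every sequence $\gamma\to0$ has a subsequence along which $\tilde f\to F$ in $C([0,\tau];L^2)$. The limit satisfies $F_0=f$, $\operatorname{Lip}F_t\le C$ and $\partial_tF\in L^2((0,\tau)\times\mathcal M)$. Interpolating with the $H^2$ bound in (12) gives $F^\gamma\to F$ in $L^2(0,\tau;H^1)$.

Let $\chi$ be a Neumann eigenfunction. It is bounded by (F4), and $\mathcal N(\chi)$ is bounded by Lemma 14(a). For $t\in(t_k,t_{k+1})$, Lemmas 11(b) and 10(c) give
$$\langle\chi,\partial_t\tilde f_t\rangle=-\frac12B(\chi,F^\gamma_t)+\int a\chi\,s_{k+1}\cdot\nabla F_t^\gamma+O\big(h(1+\|Lf_k\|)\big),$$
with a constant depending on $\chi$. Since $a\to1$ boundedly in $\mathcal M$, we obtain, for almost every $t$,
$$\langle\chi,\partial_tF_t\rangle=-\frac12\int\nabla\chi\cdot\nabla F_t+\int\chi\,\nabla\log g_t\cdot\nabla F_t.$$
By density, this holds for all $\chi\in H^1$. Apply it with $g_t\chi$, and add the heat equation for $g_t$ tested against $F_t\chi$. The result is
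$$\langle\chi,\partial_t(g_tF_t)\rangle=-\frac12\int\nabla\chi\cdot\nabla(g_tF_t).$$
Hence $g_tF_t=P_t(g_0f)$, which identifies the limit. ∎

### E.3 The boundary term

*Proof of Theorem 5.* Take $u_k=p'_{t_k}$ in (9). The first term is $O(\gamma)$, since $e^{-\lambda T}\le\gamma$. By Lemma 11(c), Lemma 10(a) and (d), and (10),
$$\langle u_{k+1},R_{s_{k+1}}f_k-f_k\rangle=\frac12\int_{t_k}^{t_{k+1}}\!\!\int a\,\nabla U_t\cdot\nabla F_t^\gamma\,dx\,dt+O(\gamma\tilde e_k),$$
where
$$\tilde e_k=\int_{t_k}^{t_{k+1}}\Big(\big(\beta(t)+e^{-\lambda t}\big)\|Lf_k\|+e^{-\lambda t}\Big)dt.$$
Next, $\|f_k-\hat Kf_k\|\le C\gamma\|Lf_k\|$. So (10), (11) and Lemma 10(a) give
$$\langle u_{k+1}-u_k,f_k\rangle=-\frac12\int_{t_k}^{t_{k+1}}\!\!\int a'\,\nabla U_t\cdot\nabla F_t^\gamma\,dx\,dt+O(\gamma\tilde e_k).$$
By Lemmas 13(c) and 15, $\sum_k\tilde e_k\le C$. Writing $G^\gamma_t=\nabla U_t\cdot\nabla F_t^\gamma$, we conclude that
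$$\mathbb Ef(Y_0)-\langle p_0,f\rangle=\frac12\int_0^T\!\!\int(r'-r)\,G_t^\gamma\,dx\,dt+O(\gamma).\tag{13}$$
We have $\|G^\gamma_t\|_\infty\le Ce^{-\lambda t}$ and $\int(r+r')\le Ch$. Hence (13) is $O(h)$ uniformly in $f$, which is the upper bound on $W_1$. Moreover, the times $t\ge\tau$ contribute $O(he^{-\lambda\tau})$.

Fix $\tau$. We claim that $U\to\bar p$ in $L^2(0,\tau;H^1)$. This is trivial for $\theta=0$. For $\theta>0$, it is Lemma 16 at step $\gamma'$, with zero drift, $g_0=1$ and test function $p_0$. By (10) and Lemma 13(a), the scores then converge to $\nabla\log\bar p_t$ in $L^2((0,\tau)\times\mathcal M)$. A second application of Lemma 16, with $g_0=p_0$, gives $F_t^\gamma\to F_t=P_t(p_0f)/\bar p_t$ in $L^2(0,\tau;H^1)$.

Both factors of $G^\gamma$ are uniformly bounded. Hence $G^\gamma\to G=\nabla\bar p\cdot\nabla F$ in $L^2((0,\tau)\times\mathcal M)$. By (10) and (12), $G^\gamma$ is bounded in $L^2(0,\tau;H^1)$, and so $G$ belongs to this space. The inequality in Lemma 7 allows us to replace $G^\gamma$ by $G$ on $(0,\tau)$ at a cost $o(h)$. The limit in Lemma 7 and dominated convergence then give
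$$\frac1{2h}\int_0^\tau\!\!\int(r'-r)G^\gamma_t\,dx\,dt\to\frac{\sqrt\theta-1}{\sqrt{8\pi}}\int_0^\tau\!\!\int_{\partial\mathcal M}G_t\,d\sigma\,dt.$$
Letting $\tau\to\infty$ proves the expansion.

Finally, $f=1/p_0$ is Lipschitz, and for this choice $F_t=1/\bar p_t$ and $G_t=-|\nabla\log\bar p_t|^2$. This gives (1) and the lower bound on $W_1$. ∎

*Proof of Proposition 6.* Suppose that $\mathcal I(p_0)=0$. Then $\nabla\bar p_t\in H_0^1$ for almost every $t$. Its extension by zero is bounded and curl-free, so it is the gradient of a Lipschitz function on $\mathbb R^d$. That function is constant on $\mathbb R^d\setminus\overline{\mathcal M}$, which is connected because $d\ge2$. Thus $\bar p_t$ is constant on $\partial\mathcal M$. Since $\bar p_t\to p_0$ uniformly as $t\to0$, so is $p_0$.

Suppose in addition that $\mathcal M$ is a polytope and $p_0\ne p_\infty$. Let $\mu>0$ be the least eigenvalue of $-\Delta$ for which $p_0-p_\infty$ has a non-zero component $\psi$. By (F4), $e^{\mu t/2}(\bar p_t-p_\infty)\to\psi$ in $H^2$ as $t\to\infty$. So $\nabla\psi\in H_0^1$, and as above $\psi$ equals a constant $c$ on $\partial\mathcal M$.

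Choose coordinates so that a facet lies in $\{x_1=0\}$, and let $w=\psi-c\cos(\sqrt\mu\,x_1)$. Both $w$ and $\nabla w$ have zero trace on this facet. The extension of $w$ by zero across the facet therefore solves $\Delta w+\mu w=0$ locally. Solutions are analytic, so $w=0$ in $\mathcal M$.

It follows that $\partial_1\psi=-c\sqrt\mu\sin(\sqrt\mu\,x_1)$ vanishes on $\partial\mathcal M$. Since $d\ge2$, the coordinate $x_1$ takes a non-trivial interval of values on $\partial\mathcal M$. Hence $c=0$ and $\psi=0$, a contradiction. ∎
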